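\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ub}{\mathbb{U}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\IbN}{\mathbb{I}_N}
\newcommand{\kd}{k_{\rm des}}
\newcommand{\Fb}{F_{\rm b}}
\newcommand{\hb}{h_{\rm b}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Closed-Loop Limit of Soft-Min Safety Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety filter built on the soft-min of several constraints can remain feasible for all large values of the smoothing parameter $\theta$. We ask which closed loop it approximates as $\theta\to\infty$. For control-affine systems with a convex input set, a compact safe set and strictly feasible active constraints, we prove that every limit trajectory is driven by the filter that enforces all currently active constraints jointly, although the smoothed filter imposes only one inequality. The inputs along a convergent sequence of trajectories converge at all but countably many times. The limit is safe and need not be a Filippov solution. For unconstrained or scalar inputs, and under a constant-rank condition at the corners visited, we also study convergence of the whole family. It holds at the sharp rate $\log\theta/\theta$ if, along the limit, the desired input is never exactly marginal for two active constraints at once. Without this proviso it still holds for real-analytic data, but it fails for a $C^\infty$ system with two constraints and one input. The results apply to smoothed backup control barrier functions.
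\end{abstract}

\section{Introduction}

A safety filter changes a desired input as little as possible subject to a Control Barrier Function (CBF) inequality \cite{ames}. When safety is described by $N$ functions, their log--sum--exp minimum (\emph{soft-min}) reduces the filter to a single inequality \cite{lindemann,molnar,rabiee}. This is attractive for backup CBFs (BCBFs), which have one function for each sample of a predicted trajectory \cite{gurriet}.

Alan and De Schutter \cite{alan} give strict safety conditions for this inequality to be feasible for \emph{every} smoothing parameter $\theta$ above a threshold. The certified set improves with $\theta$, so their result invites large values, and their example uses $\theta=1524$. In that example the smoothed filter is feasible at gains for which the $N$-constraint filter is not, although the two safe sets nearly coincide. Close sets thus do not mean close controllers. \emph{Which closed loop does the uniformly feasible family approximate, and does it converge at all?}

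The literature points to difficulties. Rabiee and Hoagg \cite{rabiee} note that large $\theta$ tends to produce large input rates, and Molnar and Ames \cite{molnar} simulate the limit for a union of sets and observe an input jump. Away from ties, the smoothed feedback tends to the filter that enforces only the smallest constraint, for which Coker and Cui \cite{coker} report chattering and safety violations. Alyaseen et al.\ \cite{alyaseen} show that even the filter enforcing all active constraints can have unsafe Filippov solutions. Nonsmooth designs therefore add nearly active or inactive constraints \cite{glotfelter,alyaseen,coker}. The high-gain limit of a filter with one smooth barrier is understood \cite{delimpaltadakis}, but we know of no convergence theorem for the closed loop as the smoothing is removed.

\textbf{Contributions.} We consider control-affine systems with a convex input set, a compact safe set and strictly feasible active constraints.
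(i) Every limit of the smoothed trajectories is a Carath\'eodory solution for the active-constraint filter, and the inputs converge outside a countable set of times (Theorem~\ref{th:limit}). Input bounds and dependent gradients are allowed. The reason is that the motion of the state updates the soft-min weights so that they solve the dual of the active-constraint problem.
The remaining results assume unconstrained or scalar inputs and constant rank at the corners visited.
(ii) If the desired input is never exactly marginal for two active constraints along the limit, the error on a finite horizon is $O(\log\theta/\theta)$ (Theorem~\ref{th:rate}). This order is attained, so trajectories can converge more slowly than the barrier function.
(iii) For real-analytic data, convergence holds without that proviso (Theorem~\ref{th:analytic}).
(iv) For $C^\infty$ data it can fail. From a fixed interior initial state, the state at a fixed time can oscillate forever as $\theta$ increases (Theorem~\ref{th:nonconv}).

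Several ingredients come from elsewhere. The smoothed inequality is a surrogate constraint \cite{greenberg}, and its weights obey a multiplicative-weights law \cite{arora}. The semicontinuity argument for (i) is modeled on the theory of minimal-norm solutions of differential inclusions \cite{brezis,aubin}. Smoothing is known to be able to produce non-Filippov sliding \cite{jeffrey}. Lemma~\ref{lem:skor} adapts the classical Lipschitz estimate for polyhedral Skorokhod and play operators \cite{dupuis,krejci,krejcivlad}. The contrast between (iii) and (iv) parallels Ballard's results on unilateral mechanics \cite{ballard}, and the alternation of scales in (iv) resembles constructions of Gibbs measures without a zero-temperature limit \cite{chazottes}.

\textbf{Organization.} Section~\ref{sec:background} defines the filters. Section~\ref{sec:main} proves the convergence results, and Section~\ref{sec:backup} transfers them to BCBFs. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:conclusion} states what remains open.

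\section{Background}
\label{sec:background}

\subsection{Notation}

We use $\IbN\triangleq\{1,\dots,N\}$, $(a)_+\triangleq\max\{a,0\}$, the Euclidean norm $\|\cdot\|$, and $L_Fh\triangleq\nabla^\top\! h\,F$. The letter $C$ and the symbol $O(\cdot)$ stand for constants that may change from line to line. They depend neither on $\theta$ nor on the smoothed trajectory under consideration.

\subsection{Soft-Min and Active-Constraint Filters}

Consider
\begin{equation}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\Ub\subseteq\R^m,
\end{equation}
with $\Ub$ closed and convex, a desired controller $\kd$, and $C^1$ functions $h_i$, $i\in\IbN$. Let $\alpha:\R\to\R$ be strictly increasing with $\alpha(0)=0$. Throughout, $f$, $g$, $\kd$, $\nabla h_i$ and $\alpha$ are locally Lipschitz. Put
\begin{equation}
\hat h\triangleq\min_{i\in\IbN}h_i,\qquad
\tilde h_\theta\triangleq-\frac1\theta\log\sum_{i\in\IbN}{\rm e}^{-\theta h_i},
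\end{equation}
and let $\hat\Sc\triangleq\{\hat h\ge0\}$ and $\tilde\Sc_\theta\triangleq\{\tilde h_\theta\ge0\}$. We also write $\tilde h_\infty=\hat h$ and $\tilde\Sc_\infty=\hat\Sc$. The \emph{gaps} are $\delta_i\triangleq h_i-\hat h$ and the \emph{active set} is $\Ac(x)\triangleq\{i\mid\delta_i(x)=0\}$. A \emph{corner} is a point of $\hat\Sc$, possibly interior, with at least two active indices.

The weights $w_i\triangleq{\rm e}^{-\theta(h_i-\tilde h_\theta)}$ sum to one, give $\nabla\tilde h_\theta=\sum_iw_i\nabla h_i$, and satisfy
\begin{equation}
\label{eq:basic}
w_i\le{\rm e}^{-\theta\delta_i},\qquad 0\le\hat h-\tilde h_\theta\le\frac{\log N}{\theta}.
\end{equation}
For $\theta\in(0,\infty]$ define
\[
v_{\theta,i}(x,u)\triangleq\nabla^\top\! h_i(x)\big(f(x)+g(x)u\big)+\alpha(\tilde h_\theta(x)).
\]
The \emph{soft-min filter} is the usual CBF filter for $\tilde h_\theta$:
\begin{equation}
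\label{eq:soft}
\begin{aligned}
k_\theta(x)\triangleq\argmin_{u\in\Ub}\ &\tfrac12\|u-\kd(x)\|^2\\
\text{s.t. }&\textstyle\sum_iw_i(x)v_{\theta,i}(x,u)\ge0.
\end{aligned}
\end{equation}
The \emph{active-constraint filter}, called the active-component controller in \cite{alyaseen}, is
\begin{equation}
\label{eq:act}
\begin{aligned}
k_\infty(x)\triangleq\argmin_{u\in\Ub}\ &\tfrac12\|u-\kd(x)\|^2\\
\text{s.t. }&v_{\infty,i}(x,u)\ge0,\quad\forall i\in\Ac(x).
\end{aligned}
\end{equation}
The optimal costs are denoted by $J_\theta(x)$ and $J_\infty(x)$.

Despite the notation, $k_\infty$ is in general not the pointwise limit of $k_\theta$. At a fixed corner the weights become uniform on $\Ac(x)$, so \eqref{eq:soft} retains only the average of the inequalities in \eqref{eq:act}.

\subsection{Backup Control Barrier Functions}

Let $k_{\rm b}:\R^n\to\Ub$ be a backup controller and let $\phi$ be the flow of $\Fb\triangleq f+gk_{\rm b}$. Given a state constraint $h\ge0$, a backup set $\Sc_{\rm b}=\{\hb\ge0\}$ and times $\tau_i\in[0,T_{\rm b}]$, the sampled BCBF construction \cite{gurriet,alan} takes for $h_i$ the functions
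\begin{equation}
\label{eq:bi}
b_i(x)\triangleq\begin{cases}h(\phi(x,\tau_i)),&i<N,\\ \hb(\phi(x,T_{\rm b})),&i=N.\end{cases}
\end{equation}

\section{Main Results}
\label{sec:main}

\subsection{Problem Formulation}

\begin{assumption}
\label{as:slater}
The set $\hat\Sc$ is compact, and for each $x\in\hat\Sc$ some $u\in\Ub$ satisfies $v_{\infty,i}(x,u)>0$ for all $i\in\Ac(x)$.
\end{assumption}

This covers the strictly inward-pointing condition used in \cite{alan}. Indeed, let $\hat\Sc$ be compact, and let an admissible feedback give a continuous vector field $F$ with $L_Fh_i(x)>0$ whenever $h_i(x)=\hat h(x)=0$. The pairs $(x,i)$ with $x\in\hat\Sc$, $i\in\Ac(x)$ and $L_Fh_i(x)\le0$ form a compact set on which $\hat h>0$. Hence Assumption~\ref{as:slater} holds for $\alpha(s)=\gamma s$ whenever
\begin{equation}
\label{eq:gamma}
\gamma>\gamma^*\triangleq\max_{(x,i)}\frac{-L_Fh_i(x)}{\hat h(x)}.
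\end{equation}
The maximum is over these pairs, and $\gamma^*=0$ if there are none.

\begin{definition}
For $\theta\in(0,\infty]$, a \emph{$\theta$-solution} is a locally absolutely continuous curve in $\tilde\Sc_\theta$ that satisfies $\dot x=f(x)+g(x)k_\theta(x)$ almost everywhere (a.e.).
\end{definition}

We first record uniform feasibility in the form that we need.

\begin{lemma}
\label{lem:feas}
Under Assumption~\ref{as:slater} there are $r,\theta_0>0$ such that the following hold for $x$ in a neighborhood of $\hat\Sc$.
\begin{itemize}
\item[(a)] Some $\bar u\in\Ub$ with $\|\bar u\|\le C$ satisfies the inequalities in \eqref{eq:act}, and the one in \eqref{eq:soft} for all $\theta\ge\theta_0$, with margin $r$.
\item[(b)] For $\theta\in[\theta_0,\infty]$, $k_\theta(x)$ is well defined, it has Lagrange multipliers, and both are bounded by $C$.
\item[(c)] For $\theta\in[\theta_0,\infty)$, $k_\theta$ is continuous, and a $\theta$-solution on $[0,\infty)$ starts from every point of $\tilde\Sc_\theta$.
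\end{itemize}
\end{lemma}

\begin{proof}
Fix $\bar x\in\hat\Sc$ and take $\bar u$ from Assumption~\ref{as:slater}. On a small ball about $\bar x$, and for some $r,d>0$, we have $v_{\infty,i}(\cdot,\bar u)\ge2r$ for $i\in\Ac(\bar x)$ and $\delta_j\ge d$ for $j\notin\Ac(\bar x)$. There $\Ac(x)\subseteq\Ac(\bar x)$, and \eqref{eq:basic} gives
\[
\textstyle\sum_iw_iv_{\theta,i}(x,\bar u)\ge2r-C{\rm e}^{-\theta d}-C/\theta.
\]
A finite cover proves (a).

Optimality gives $\|k_\theta-\kd\|\le\|\bar u-\kd\|$. Multipliers exist by Slater's condition. Evaluating the Lagrangian at $\bar u$ bounds their sum by $\|\bar u-\kd\|^2/(2r)$. This proves (b).

For fixed finite $\theta$ and $x_k\to x$, every cluster point of the minimizers and multipliers satisfies the optimality conditions at $x$. The minimizer is unique, so $k_\theta$ is continuous. Peano's theorem gives solutions, and $\frac{d}{dt}\tilde h_\theta\ge-\alpha(\tilde h_\theta)$ keeps them in the compact set $\tilde\Sc_\theta$.
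\end{proof}

\begin{remark}
The feasibility conclusion is that of \cite[Thm.~3]{alan}. The argument there uses a positive lower bound on all inactive gaps, which is not available near a corner where the active set changes. Such corners are our subject, so we have frozen the active set at the center of each ball instead.
\end{remark}

From now on $\theta\ge\max\{\theta_0,3\}$. By (b), all $\theta$-solutions have a common Lipschitz constant.

\noindent\textbf{Problem:} Identify the limits of $\theta$-solutions and of their inputs as $\theta\to\infty$. Decide whether the whole family converges, and how fast.

\subsection{The Limiting Closed Loop}

Along a $\theta$-solution with $\theta<\infty$, write $u(t)=k_\theta(x(t))$, $v_i=v_{\theta,i}(x,u)$ and $\nu=\sum_iw_iv_i$. Differentiating the weights gives the replicator equation
\begin{equation}
\label{eq:rep}
\dot w_i=-\theta\,w_i(v_i-\nu).
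\end{equation}
Weight thus moves rapidly to the inequalities that the current input violates. The next lemma shows that this fast motion can only increase the optimal cost.

\begin{lemma}
\label{lem:mono}
Under Assumption~\ref{as:slater} there is a constant $C_0$, independent of $\theta<\infty$, such that along every $\theta$-solution $j(t)\triangleq J_\theta(x(t))$ is Lipschitz and
\begin{equation}
\label{eq:mono}
\frac{dj}{dt}\ge\theta\lambda\sum_iw_iv_i^2-C_0\ge-C_0\quad\text{a.e.},
\end{equation}
where $\lambda(t)\ge0$ is any multiplier of \eqref{eq:soft} at $x(t)$.
\end{lemma}

\begin{proof}
Let $\mathcal L(t,u,\lambda)$ be the Lagrangian
\[
\tfrac12\|u-\kd(x(t))\|^2-\lambda\textstyle\sum_iw_i(t)v_{\theta,i}(x(t),u).
\]
For any $t,t'$, feasibility at $t'$ gives $j(t')\ge\mathcal L(t',u(t'),\lambda(t))$. Optimality at $t$ gives $j(t)\le\mathcal L(t,u(t'),\lambda(t))$. The functions $v_{\theta,i}(\cdot,u)$ are Lipschitz on $\hat\Sc$, uniformly in $\theta$ and in bounded $u$. Subtracting therefore yields
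\begin{multline*}
j(t')-j(t)\ge-C_0|t'-t|\\
-\lambda(t)\sum_i\big(w_i(t')-w_i(t)\big)v_{\theta,i}(x(t),u(t')).
\end{multline*}
Since $t$ and $t'$ may be exchanged, $j$ is Lipschitz. Now divide by $t'-t>0$ and let $t'\downarrow t$. Continuity of $u$, equation \eqref{eq:rep} and the complementarity relation $\lambda\nu=0$ give \eqref{eq:mono}.
\end{proof}

The cost cannot rise appreciably above $J_\infty$, and it can approach $J_\infty$ only if the input approaches $k_\infty$.

\begin{lemma}
\label{lem:usc}
Let Assumption~\ref{as:slater} hold, let $x_k\to x$ in $\hat\Sc$, and let $\theta_k\to\infty$, where $\theta_k=\infty$ is allowed. Then
\[
\limsup_{k\to\infty}\Big[J_{\theta_k}(x_k)+\tfrac12\|k_{\theta_k}(x_k)-k_\infty(x)\|^2\Big]\le J_\infty(x).
\]
\end{lemma}

\begin{proof}
For $\sigma\in(0,1)$, the input $u^\sigma=(1-\sigma)k_\infty(x)+\sigma\bar u$ satisfies the inequalities of \eqref{eq:act} at $x$ strictly. For large $k$ we have $\Ac(x_k)\subseteq\Ac(x)$, and the weights outside $\Ac(x)$ tend to zero. Thus $u^\sigma$ is eventually feasible for the $k$th problem. The solution of that problem is a projection onto a convex set, so
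\[
J_{\theta_k}(x_k)+\tfrac12\|k_{\theta_k}(x_k)-u^\sigma\|^2\le\tfrac12\|u^\sigma-\kd(x_k)\|^2.
\]
Let $k\to\infty$ and then $\sigma\to0$, using Lemma~\ref{lem:feas}(b).
\end{proof}

\begin{theorem}[Limits follow the active-constraint filter]
\label{th:limit}
Let Assumption~\ref{as:slater} hold. Let $x_k$ be $\theta_k$-solutions on $[0,\infty)$ with inputs $u_k$, for finite $\theta_k\to\infty$. Then a subsequence converges locally uniformly. Along any such subsequence, with limit $x$ and with $u_\infty(t)\triangleq k_\infty(x(t))$, the following hold.
\begin{itemize}
\item[(a)] The function $J_\infty(x(t))+C_0t$ is nondecreasing.
\item[(b)] At every $t>0$ other than its at most countably many jumps, $u_k(t_k)\to u_\infty(t)$ whenever $t_k\to t$. In particular, $u_k\to u_\infty$ in $L^1(0,T)$ for every $T$.
\item[(c)] The curve $x$ is an $\infty$-solution and $u_\infty$ is right-continuous. Hence $x$ has right derivative $f(x)+g(x)k_\infty(x)$ at every $t\ge0$.
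\end{itemize}
\end{theorem}

\begin{proof}
The subsequence exists by the Arzel\`a--Ascoli theorem. Its limit lies in $\hat\Sc$ and inherits the inequality
\begin{equation}
\label{eq:level}
\hat h(x(t))-\hat h(x(s))\ge-\int_s^t\alpha(\hat h(x))\,d\tau,\qquad s\le t.
\end{equation}
Put $j_k(t)=J_{\theta_k}(x_k(t))$ and $j(t)=J_\infty(x(t))$. We claim that
\begin{equation}
\label{eq:claim}
\liminf_{k\to\infty}j_k(t)\ge j(s)-C_0(t-s),\qquad0\le s<t.
\end{equation}
To prove this, pass to a further subsequence on which $j_k(t)$ tends to its lower limit $\ell$ and $u_k$ converges weakly in $L^2(s,t)$ to some $u$. Then $\dot x=f(x)+g(x)u$ on $[s,t]$. Lemma~\ref{lem:mono} gives $j_k\le j_k(t)+C_0(t-s)$ on $[s,t]$. By convexity, a.e.\ on $[s,t]$,
\[
u\in\Ub,\qquad\tfrac12\|u-\kd(x)\|^2\le\ell+C_0(t-s).
\]
Let $\hat u\in\Ub$ be a cluster point, as $\tau\downarrow0$, of the averages of $u$ over $[s,s+\tau]$. For every $i\in\Ac(x(s))$,
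\[
h_i(x(s+\tau))-h_i(x(s))\ge\hat h(x(s+\tau))-\hat h(x(s)).
\]
Dividing by $\tau$ and using \eqref{eq:level} gives $v_{\infty,i}(x(s),\hat u)\ge0$. So $\hat u$ is feasible for \eqref{eq:act} at $x(s)$, with cost at most $\ell+C_0(t-s)$. This proves \eqref{eq:claim}.

\emph{(a)} Lemma~\ref{lem:usc} gives $\limsup_kj_k(t)\le j(t)$. Combine this with \eqref{eq:claim}.

\emph{(b)} Let $j$ be continuous at $t>0$, and let $s<s'<t$. For large $k$, Lemma~\ref{lem:mono} gives $j_k(t_k)\ge j_k(s')-C_0(t_k-s')$. By \eqref{eq:claim}, $\liminf_kj_k(t_k)\ge j(s)-C_0(t-s)$. Letting $s\uparrow t$ gives $\liminf_kj_k(t_k)\ge j(t)$, and Lemma~\ref{lem:usc} then forces $u_k(t_k)\to u_\infty(t)$. Dominated convergence gives the $L^1$ statement.

\emph{(c)} By (b) we can pass to the limit in the integral form of the differential equation. If $t_k\downarrow t$, then $\liminf_kj(t_k)\ge j(t)$ by (a). Lemma~\ref{lem:usc} with $\theta_k=\infty$ now gives $u_\infty(t_k)\to u_\infty(t)$.
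\end{proof}

Part (b) excludes chattering in the following sense: the limiting input is reached pointwise, and is not merely an average of faster and faster oscillations.

\subsection{Rate of Convergence}

Theorem~\ref{th:limit} leaves open whether different subsequences have the same limit. For this question we restrict the input set.

\begin{assumption}
\label{as:input}
Either $\Ub=\R^m$ or $m=1$.
\end{assumption}

If $m=1$, we replace $\kd$ by its projection onto the interval $\Ub$. This changes neither filter. After the replacement, the minimizer computed without the constraint $u\in\Ub$ lies between $\kd$ and $\bar u$, so that constraint is redundant. All hypotheses below refer to the projected $\kd$, and all proofs may take $\Ub=\R^m$. Define
\[
G_i(x)\triangleq g(x)^\top\nabla h_i(x),\qquad a_i(x)\triangleq v_{\infty,i}(x,\kd(x)).
\]
For active $i$, the number $a_i$ is the margin by which the desired input satisfies the $i$th CBF inequality.

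\begin{definition}
A point $\bar x\in\hat\Sc$ has \emph{constant rank} if every subfamily of $\{G_i(x)\}_{i\in\Ac(\bar x)}$ has constant rank for $x$ near $\bar x$. It is \emph{degenerate} if $a_i(\bar x)=0$ for at least two $i\in\Ac(\bar x)$.
\end{definition}

The first condition is Janin's \cite{janin}. It holds if the active $G_i$ are linearly independent, if $m=1$ and none of them vanishes, or if $g$ is constant and the $h_i$ are affine. By Assumption~\ref{as:slater}, it also holds whenever $\Ac(\bar x)=\{i\}$ and $a_i(\bar x)\le0$, since then $G_i(\bar x)\ne0$.

Along a $\theta$-solution $x_\theta$, with $\theta\le\infty$, write
\[
s_\theta\triangleq\tilde h_\theta(x_\theta),\qquad p_\theta\triangleq k_\theta(x_\theta)-\kd(x_\theta),
\]
and $\nu_\theta\triangleq\dot s_\theta+\alpha(s_\theta)$. Let $\eps\triangleq\log\theta/\theta$, with $\eps=0$ for $\theta=\infty$. By \eqref{eq:basic}, a constraint with gap at least $\eps$ has weight at most $1/\theta\le\eps$.

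\begin{lemma}
\label{lem:facts}
Let Assumptions~\ref{as:slater}--\ref{as:input} hold.
\begin{itemize}
\item[(a)] For $\theta\le\infty$ and a.e.\ $t$, we have $0\le\nu_\theta\le C$, $\nu_\theta=0$ if $p_\theta\ne0$, and
\begin{equation}
\label{eq:gap}
\tfrac{d}{dt}\big(h_i(x_\theta)-s_\theta\big)\le a_i(x_\theta)+C\|p_\theta\|.
\end{equation}
\item[(b)] There is $c_0>0$ such that, with the locally Lipschitz map $\Pi(a,G)\triangleq(-a)_+G/\max\{\|G\|^2,c_0^2\}$,
\[
p_\theta=\Pi\big(\textstyle\sum_iw_ia_i+O(1/\theta),\ \sum_iw_iG_i\big),\quad\theta<\infty.
\]
If $\Ac(x_\infty)=\{i\}$, then $p_\infty=\Pi(a_i,G_i)$.
\item[(c)] $\|p_\infty\|\le C\max_{i\in\Ac(x_\infty)}(-a_i)_+$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $v_i=v_{\theta,i}(x_\theta,k_\theta(x_\theta))$. The left side of \eqref{eq:gap} equals $v_i-\nu_\theta$. For finite $\theta$, $\nu_\theta=\sum_iw_iv_i$ is the slack in \eqref{eq:soft}. For $\theta=\infty$, the derivative of a gap vanishes a.e.\ on its zero set, so $\nu_\infty=v_i$ for every active $i$. In both cases $\nu_\theta\ge0$, and a nonzero correction requires a tight constraint, so it implies $\nu_\theta=0$. Since $\alpha(\tilde h_\theta)\le\alpha(\hat h)$, we have $v_i\le a_i+G_i^\top p_\theta$. This proves (a).

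Part (b) is the formula for projection onto a half-space $a+G^\top p\ge0$. Lemma~\ref{lem:feas}(a) gives $a+G^\top(\bar u-\kd)\ge r$, so $\|G\|\ge c_0$ whenever $a\le0$. For (c), call the maximum $A$. The input $\kd+\frac{A}{A+r}(\bar u-\kd)$ is feasible for \eqref{eq:act}.
\end{proof}

The Lyapunov function in the next lemma is the classical one for polyhedra with fixed normals; see \cite{krejci}. We include the proof because our normals move.

\begin{lemma}
\label{lem:skor}
Let $n_1(t),\dots,n_L(t)\in\R^m$ have norm at most $M$ on an interval $[t_0,t_1]$ of length at most one. For $B\subseteq\mathbb I_L$, let $P_B(t)$ be the orthogonal projector onto $\{n_l(t)\mid l\in B\}^\perp$. Suppose that each $P_B$ is $M$-Lipschitz and that each $\|P_Bn_l\|$ is either zero or at least $1/M$. Let $\kappa>0$, and let $y$ be Lipschitz with $y(t_0)=0$ and, a.e.,
\[
\dot y=d-\textstyle\sum_l\mu_ln_l,\qquad\|d\|\le D,\quad\mu_l\ge0,
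\]
where $\mu_l=0$ unless $n_l^\top y\ge-\kappa$. Then $\|y\|\le C(\kappa+D(t_1-t_0))$, with $C$ depending only on $M$ and $L$.
\end{lemma}

\begin{proof}
Set $\xi_0=0$ and $\xi_{k+1}=\xi_k+M^2(1+M\sqrt{\xi_k})^2+1$. Define
\[
V\triangleq\max_{B\subseteq\mathbb I_L}\big(\|P_By\|^2+\kappa^2\xi_{|B|}\big)\ge\|y\|^2.
\]
Let $B$ be a maximizer, with $k$ elements. Comparison with the empty set gives $\|y-P_By\|\le\kappa\sqrt{\xi_k}$. Suppose that $n_l^\top y\ge-\kappa$ but $n_l^\top P_By<0$. Then $P_Bn_l\ne0$, $l\notin B$, and $|n_l^\top P_By|\le\kappa(1+M\sqrt{\xi_k})$. Hence
\[
\|P_By\|^2-\|P_{B\cup\{l\}}y\|^2=\frac{(n_l^\top P_By)^2}{\|P_Bn_l\|^2}<\kappa^2(\xi_{k+1}-\xi_k),
\]
which contradicts maximality. Thus $\mu_ln_l^\top P_By\ge0$ for all $l$. Almost everywhere $\dot V$ equals the derivative of a maximizing term, so
\[
\dot V=2\dot y^\top P_By+y^\top\dot P_By\le2D\sqrt V+MV.
\]
Apply Gr\"onwall's inequality to $\sqrt V$, with $V(t_0)=\kappa^2\xi_L$.
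\end{proof}

As a consequence, two solutions stay close as long as their barrier values do.

\begin{lemma}
\label{lem:levels}
Let Assumptions~\ref{as:slater}--\ref{as:input} hold and let $\bar x$ have constant rank. There are $\rho,\theta_1,C>0$ with the following property. Let $\theta\in[\theta_1,\infty]$ and $\eta\ge\eps$. Let a $\theta$-solution $x_\theta$ and an $\infty$-solution $x_\infty$ (possibly different ones when $\theta=\infty$) stay within $\rho$ of $\bar x$ on an interval $[t_0,t_1]$ of length at most $\rho$. If
\[
\|x_\theta(t_0)-x_\infty(t_0)\|\le\eta,\qquad\max_{[t_0,t_1]}|s_\theta-s_\infty|\le\eta,
\]
then $\|x_\theta-x_\infty\|\le C\eta$ on $[t_0,t_1]$.
\end{lemma}

\begin{proof}
It suffices to treat $\eta>0$. The constants below do not depend on the small number $\rho$. Put $e=x_\theta-x_\infty$ and $y(t)=\int_{t_0}^t(p_\theta-p_\infty)\,d\tau$, and let $E$ and $Y$ be the maxima of $\|e\|$ and $\|y\|$. We have $\dot e=g(x_\infty)\dot y+O(E)$, and $g(x_\infty)$ is Lipschitz in time. Integration by parts gives
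\[
e=g(x_\infty)y+O(\eta+\rho E+\rho Y).
\]
For small $\rho$ this implies $E\le C(\eta+Y)$. Since also $E\le2\rho$, Taylor's formula gives
\begin{equation}
\label{eq:taylor}
h_i(x_\theta)-h_i(x_\infty)=G_i^\top y+O(\eta+\rho Y),
\end{equation}
where from now on $G_i$ is evaluated at $x_\infty$.

The optimality conditions and Lemma~\ref{lem:feas}(b) give
\[
\dot y=\sum_{\delta_i(x_\theta)\le\eps}\mu_iG_i-\sum_{\delta_i(x_\infty)=0}\mu_i'G_i+O(\eps+E)
\]
with $\mu_i,\mu_i'\ge0$. For finite $\theta$, $\mu_i=\lambda w_i$ and the omitted weights are at most $\eps$. For small $\rho$ and large $\theta$, both sums involve only indices in $\Ac(\bar x)$.

In the first sum, $h_i(x_\theta)\le s_\theta+C\eps$ and $h_i(x_\infty)\ge s_\infty$. In the second, $h_i(x_\theta)\ge s_\theta$ and $h_i(x_\infty)=s_\infty$. By \eqref{eq:taylor}, with $\kappa=C(\eta+\rho Y)$, we have $G_i^\top y\le\kappa$ in the first sum and $G_i^\top y\ge-\kappa$ in the second.

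We apply Lemma~\ref{lem:skor} to the vectors $\pm G_i$, $i\in\Ac(\bar x)$. By constant rank, a subfamily that is a basis of a given span at $\bar x$ remains a basis nearby. So the projectors are Lipschitz, and each $\|P_Bn_l\|$ either vanishes identically or is bounded below near $\bar x$. The lemma gives
\[
Y\le C\big(\eta+\rho Y+\rho(\eps+E)\big)\le C\eta+C\rho Y.
\]
For small $\rho$ we conclude that $Y\le C\eta$, and hence $E\le C\eta$.
\end{proof}

\begin{theorem}[Rate of convergence]
\label{th:rate}
Let Assumptions~\ref{as:slater}--\ref{as:input} hold. Let $x_\infty$ be an $\infty$-solution on $[0,T]$ such that every corner it visits has constant rank and is not degenerate. Then there are $C,\eta_0,\theta_1>0$ such that every $\theta$-solution with $\theta_1\le\theta<\infty$ and $\|x_\theta(0)-x_\infty(0)\|\le\eta_0$ satisfies
\begin{equation}
\label{eq:rate}
\max_{[0,T]}\|x_\theta-x_\infty\|\le C\Big(\|x_\theta(0)-x_\infty(0)\|+\frac{\log\theta}{\theta}\Big).
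\end{equation}
\end{theorem}

\begin{proof}
Fix a point $\bar x$ of the trajectory. We first show that, for small $\rho$ and large $\theta$, if both solutions stay within $\rho$ of $\bar x$ on an interval $[t_0,t_1]$ of length at most $\rho$, then $e=x_\theta-x_\infty$ satisfies
\begin{equation}
\label{eq:local}
\max_{[t_0,t_1]}\|e\|\le C\eta,\qquad\eta\triangleq\|e(t_0)\|+\eps.
\end{equation}
Split $\Ac(\bar x)$ into $I_+$, $I_0$, $I_-$ according to the sign of $a_i(\bar x)$. By hypothesis $I_0$ has at most one element. There is $c>0$ such that, near $\bar x$, $a_i\ge2c$ on $I_+$, $a_i\le-2c$ on $I_-$, and $\delta_i\ge c$ outside $\Ac(\bar x)$. On $I_0$ we have $|a_i|\le C\rho$. The constants do not depend on $\rho$. We choose $\rho$ small, and then $\theta$ so large that $\eps\le\rho$.

Let $q\triangleq\min_{i\in I_-}\delta_i$, with $\min\emptyset=\infty$. Lemma~\ref{lem:facts}(b)--(c) give
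\begin{equation}
\label{eq:small}
\begin{aligned}
q(x_\theta)\ge\eps&\implies\|p_\theta\|\le C\rho,\\
q(x_\infty)>0&\implies\|p_\infty\|\le C\rho.
\end{aligned}
\end{equation}
Let $t_*$ be the first time at which $q(x_\theta)\le\eps$ or $q(x_\infty)\le\eps$, with $t_*=t_1$ if there is none.

\smallskip\noindent\textbf{1) Before $t_*$.}
Let $E_1=\max_{[t_0,t_*]}\|e\|$. If $I_0=\emptyset$, both corrections vanish on $[t_0,t_*)$ by Lemma~\ref{lem:facts}(b)--(c).

If $I_0=\{l\}$, put $\pi\triangleq\min_{i\in I_+}h_i-h_l$. For $i\in I_+$, along $x_\infty$,
\[
\tfrac{d}{dt}(h_i-h_l)=a_i-a_l+(G_i-G_l)^\top p_\infty\ge2c-C\rho\ge c.
\]
Hence, outside a set of times of measure $C(E_1+\eps)$, the numbers $\pi(x_\theta)$ and $\pi(x_\infty)$ are both below $-\eps$ or both above $\eps$. In the first case only indices of $I_+$ are active, and they carry weight $1-O(\eps)$, so both corrections vanish. In the second case only $l$ is active, and it carries weight $1-O(\eps)$, so Lemma~\ref{lem:facts}(b) gives $\|p_\theta-p_\infty\|\le C(E_1+\eps)$. On the exceptional set we use \eqref{eq:small}.

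In all cases, integrating $\dot e$ gives $E_1\le\|e(t_0)\|+C\rho(E_1+\eps)$. Thus $E_1\le C\eta$.

\smallskip\noindent\textbf{2) After $t_*$.}
Suppose $t_*<t_1$. Then $I_-\ne\emptyset$, so $\bar x$ has constant rank even if it is not a corner. By Step~1, $q\le C\eta$ at time $t_*$ along both solutions. We claim that both corrections are nonzero on $[t_*+C\eta,t_1]$.

For $x_\infty$, \eqref{eq:gap} and \eqref{eq:small} show that $q$ decreases at rate at least $c$ wherever it is positive. So $q=0$ from time $t_*+C\eta$ on. An index of $I_-$ is then active, and $p_\infty\ne0$.

For $x_\theta$, choose $i\in I_-$ with $h_i(x_\theta)-s_\theta\le C\eta$ at $t_*$. By \eqref{eq:gap}, this nonnegative quantity decreases at rate at least $c$ while $\|p_\theta\|\le c_1$, for a fixed $c_1>0$. So, unless the interval has ended, $J_\theta=\frac12\|p_\theta\|^2$ exceeds $c_1^2/2$ at some time before $t_*+C\eta$. By Lemma~\ref{lem:mono} it then stays above $c_1^2/2-C_0\rho>0$. This proves the claim.

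Lemma~\ref{lem:facts}(a) now gives $\int_{t_*}^{t_1}(\nu_\theta+\nu_\infty)\,dt\le C\eta$. Both barrier values solve $\dot s=-\alpha(s)+\nu$, and they differ by at most $C\eta$ at $t_*$. By Gr\"onwall's inequality, $|s_\theta-s_\infty|\le C\eta$ on $[t_*,t_1]$. Lemma~\ref{lem:levels} completes the proof of \eqref{eq:local}.

\smallskip\noindent\textbf{3) The whole interval.}
Cover $x_\infty([0,T])$ by finitely many of these balls, shrunk to one third of their radii, and let $\rho_*$ be the smallest original radius. Divide $[0,T]$ into finitely many intervals of length at most $\rho_*$, on each of which every solution moves by less than $\rho_*/3$. If $\|e\|\le\rho_*/3$ at the start of such an interval, then \eqref{eq:local} applies on it. For small $\eta_0$ and large $\theta_1$, induction over the intervals gives \eqref{eq:rate}.
\end{proof}

\subsection{Analytic Data}

Near a degenerate corner, the filter may switch on and off infinitely often. Analyticity prevents this immediately after the corner, which is enough for uniqueness.

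\begin{theorem}[Convergence through degenerate corners]
\label{th:analytic}
Let Assumptions~\ref{as:slater}--\ref{as:input} hold, and let $f,g,\kd,h_i,\alpha$ be real analytic. Let $x_\infty$ be an $\infty$-solution on $[0,T]$ such that every corner it visits has constant rank. Then it is the only $\infty$-solution on $[0,T]$ with its initial state. Moreover, $\theta$-solutions with $x_\theta(0)\to x_\infty(0)$ converge to $x_\infty$ uniformly on $[0,T]$ as $\theta\to\infty$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:limit}, it suffices to prove uniqueness for a short time from each point $\bar x$ of the trajectory. Let $F=f+g\kd$, and let $\psi$ solve $\dot\psi=F(\psi)$ with $\psi(0)=\bar x$. For $i\in\Ac(\bar x)$ put $A_i\triangleq L_Fh_i+\alpha(h_i)$. Then $a_i\le A_i$, with equality where $i$ is active, and $A_i(\psi(t))$ is analytic in $t$. For any $\infty$-solution $x$ from $\bar x$ and small $t$, Lemma~\ref{lem:facts}(c) gives
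\begin{equation}
\label{eq:pbound}
\|p_\infty\|\le C\max_{i\in\Ac(\bar x)}\big(-A_i(\psi)\big)_++C\|x-\psi\|.
\end{equation}
If no $A_i(\psi(t))$ has a negative leading Taylor coefficient, the maximum vanishes for small $t$. Gr\"onwall's inequality then gives $x=\psi$.

Otherwise, let $\ell\ge0$ be the least order of a negative leading coefficient, and let $I_-$ be the set of indices that have one of this order. From \eqref{eq:pbound} and Gr\"onwall's inequality, $\|x-\psi\|\le Ct^{\ell+1}$. Therefore, for some $c>0$ and small $t$,
\[
\begin{aligned}
A_i(x(t))&\le-ct^\ell,&&i\in I_-,\\
A_i(x(t))&\ge-Ct^{\ell+1},&&i\in\Ac(\bar x)\setminus I_-.
\end{aligned}
\]
Let $q(t)=\min_{i\in I_-}\delta_i(x(t))$. Where $q>0$, Lemma~\ref{lem:facts}(c) gives $\|p_\infty\|\le Ct^{\ell+1}$, so $\dot q<0$ a.e.\ there by \eqref{eq:gap}. Since $q(0)=0$, it follows that $q=0$ for small $t$. Thus a constraint with $a_i<0$ is active at each small $t>0$, and $p_\infty\ne0$.

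By Lemma~\ref{lem:facts}(a), $\dot s_\infty=-\alpha(s_\infty)$. All $\infty$-solutions from $\bar x$ therefore have the same barrier value for a short time. Some active $a_i(\bar x)$ is nonpositive, so $\bar x$ has constant rank even if it is not a corner. Lemma~\ref{lem:levels} with $\theta=\infty$ and $\eta=0$ shows that the solutions coincide.
\end{proof}

\section{Connection to the BCBF Framework}
\label{sec:backup}

Take $h_i=b_i$ from \eqref{eq:bi} and let $\Bc_N\triangleq\{b_N\ge0\}$. The hypotheses below are those of \cite[Cor.~1]{alan}, with one more derivative and with strict safety expressed through Lie derivatives.

\begin{corollary}
Let $\Fb,h,\hb\in C^2$, with $\Fb$ complete and $\Sc_{\rm b}$ compact. Suppose that $L_{\Fb}\hb>0$ on $\{\hb=0\}$ and $L_{\Fb}h>0$ on $\{h=0\}\cap\Bc_N$. Then Assumption~\ref{as:slater} holds for $\alpha(s)=\gamma s$ and every $\gamma$ satisfying \eqref{eq:gamma} with $F=\Fb$. Hence Theorem~\ref{th:limit} applies to the smoothed BCBF filter, and so do Theorems~\ref{th:rate}--\ref{th:analytic} under their additional hypotheses.
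\end{corollary}

\begin{proof}
The functions $b_i$ are $C^2$. The set $\Bc_N=\phi(\Sc_{\rm b},-T_{\rm b})$ is compact and forward invariant because $\Sc_{\rm b}$ is, and it contains the closed set $\hat\Sc$. Suppose $x\in\hat\Sc$ and $b_i(x)=0$. If $i<N$, then $y=\phi(x,\tau_i)$ lies in $\{h=0\}\cap\Bc_N$, and $L_{\Fb}b_i(x)=L_{\Fb}h(y)>0$. If $i=N$, the same identity holds with $\hb$. The argument leading to \eqref{eq:gamma} now applies.
\end{proof}

\begin{remark}
This clarifies the comparison in \cite[Sec.~V]{alan}. In the limit, the smoothed filter constrains only those $b_i$ that currently attain the minimum. The $N$-constraint filter also limits the decay of all the others, and at small $\gamma$ these extra inequalities can make it infeasible while \eqref{eq:act} is strictly feasible. Smoothing realizes the less restrictive motion of \eqref{eq:act} with a continuous feedback that is safe for every large $\theta$.
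\end{remark}

\section{Examples}
\label{sec:examples}

All examples have state $x=(\sigma,y_1,y_2)$, initial state $x(0)=0$, $N=2$, $\Ub=\R^m$, $\kd=0$ and $\alpha(s)=s$. On a large ball $\|x\|\le R$ we set $h_i=1+y_i$ and
\begin{equation}
\label{eq:template}
\dot\sigma=1,\qquad\dot y_i=-h_i+\beta_i(\sigma)+G_i^\top u.
\end{equation}
The $\beta_i$ are $C^\infty$, and the $G_i$ are constant vectors with $G_1^\top u>0$ and $G_2^\top u>0$ for some $u$. Put $z\triangleq h_1-h_2$, so that $w_1=1/(1+{\rm e}^{\theta z})$. The soft-min filter is
\begin{equation}
\label{eq:explicit}
k_\theta=(\omega-w_1\beta_1-w_2\beta_2)_+\frac{w_1G_1+w_2G_2}{\|w_1G_1+w_2G_2\|^2},
\end{equation}
where $\omega\triangleq-\theta^{-1}\sum_iw_i\log w_i\in[0,1/\theta]$. On $[0,2]$ the inputs are bounded independently of $\theta$ and $R$. We choose $R$ so that all trajectories considered stay inside the ball, where every point has constant rank.

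To meet Assumption~\ref{as:slater} globally, put $h_i=1+y_i-\chi(x)$, where $\chi$ is smooth and convex, vanishes for $\|x\|\le2R$, and grows quadratically. Keep $g$ constant, and extend $f$ smoothly so that $f(x)=-x$ for $\|x\|\ge2R$. Then $\hat\Sc$ is compact. For $\|x\|\le2R$ a large input is strictly feasible. Elsewhere $u=0$ is, because concavity gives $h_i(x)-\nabla^\top\! h_i(x)x\ge h_i(0)=1$.

\subsection{The Limit Need Not Be a Filippov Solution}

Let $G_1=(1,0)$, $G_2=(0,1)$ and $\beta_1=\beta_2=-1$. By \eqref{eq:explicit}, the $\theta$-solution has $z=0$ and input $(1+\theta^{-1}\log2)(1,1)$. Its limit has input $(1,1)$ and $h_1=h_2={\rm e}^{-t}$.

Off the surface $z=0$, the feedback $k_\infty$ equals $(1,0)$ or $(0,1)$. Its Filippov solutions therefore have $u_1+u_2=1$, so that $h_1+h_2=3{\rm e}^{-t}-1$, and they all leave the safe set. The $N$-constraint filter also differs from $k_\infty$, since it equals $(1,1)$ throughout the ball.

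\subsection{The Logarithm Is Necessary}

The factor $\log\theta$ already appears when one of two active constraints is released.

\begin{proposition}
\label{prop:sharp}
Let $G_1=(1,0)$, $G_2=(0,1)$, $\beta_1(\sigma)=\sigma$ and $\beta_2=-1$. The hypotheses of Theorem~\ref{th:rate} hold on $[0,1]$, and $\max_{[0,1]}\|x_\theta-x_\infty\|\ge\log\theta/(6\theta)$ for all large $\theta$.
\end{proposition}

\begin{proof}
The input $(0,1)$ gives an $\infty$-solution with $z_\infty=t-1+{\rm e}^{-t}\le t^2/2$. Its only corner is the initial point, where $(a_1,a_2)=(0,-1)$.

Along the $\theta$-solution, $\dot z=-z+1+t+u_1-u_2$. Deleting $\omega$ from \eqref{eq:explicit} changes $u_1-u_2$ by at most $2/\theta$. After the deletion, $1+t+u_1-u_2$ equals either $1+t$ or $(w_1+tw_2)/(w_1^2+w_2^2)$. Hence $\dot z\ge w_1-z-2/\theta$.

Suppose $z\le\log\theta/(4\theta)$ throughout $[0,\theta^{-1/2}]$. Then $w_1\ge1/(1+\theta^{1/4})$ there, and so $z(\theta^{-1/2})\ge\theta^{-3/4}/3$ for large $\theta$. This is a contradiction. Thus $z-z_\infty\ge(\log\theta-2)/(4\theta)$ at some time in this interval. Finally, $\|x_\theta-x_\infty\|\ge|z-z_\infty|/\sqrt2$.
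\end{proof}

\subsection{The Limit Need Not Exist}

The last example alternates between two motions. One crosses $z=0$ with the filter off, which preserves small differences in $z$. The other crosses back with the filter on, which doubles them. We accumulate such cycles at $t=0$. The smoothing fixes the position during the cycles whose amplitude is comparable to $1/\theta$, and the later cycles magnify that position to order one.

\begin{theorem}[Failure of convergence]
\label{th:nonconv}
Let $m=1$, $G_1=1$, $G_2=2$ and $\beta_2=0$. There are $T\in(0,1]$ and $\beta_1\in C^\infty$ such that the $\theta$-solutions from the interior point $x(0)=0$ satisfy
\[
\limsup_{\theta\to\infty}z_\theta(T)-\liminf_{\theta\to\infty}z_\theta(T)\ge\tfrac16.
\]
Thus nondegeneracy cannot be dropped from Theorem~\ref{th:rate}, and analyticity cannot be weakened to $C^\infty$ in Theorem~\ref{th:analytic}.
\end{theorem}

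\begin{proof}
\textbf{1) Construction.}
Fix a sequence $c_j\in\{1,2\}$, $j\ge1$, with arbitrarily long runs of each value. Let $t_j=T/j$. On the first half of $[t_{j+1},t_j]$, let $\beta=\beta_1$ be a rescaled copy of a fixed nonnegative smooth bump, with integral $c_j2^{-j}$. On the second half, let it be the negative of such a copy. Set $\beta=0$ outside $(0,T)$. On the $j$th interval, the $k$th derivative of $\beta$ is at most $C_{k,T}\,2^{-j}j^{2k+2}$ in size. This tends to zero as $j\to\infty$, so $\beta\in C^\infty$. In the rest of the proof, constants do not depend on $T\le1$.

\smallskip\noindent\textbf{2) One cycle.}
Here $\dot z=-z+\beta-u$ and $u=(\omega-w_1\beta)_+/(1+w_2)$. Define
\[
\Psi_\theta(z)\triangleq z+\theta^{-1}\log(1+{\rm e}^{\theta z}),
\]
so that $\Psi_\theta'=1+w_2\in(1,2)$. Substitution gives
\begin{equation}
\label{eq:phases}
\begin{aligned}
\dot z&=\beta+O(|z|+1/\theta)&&\text{if }\beta\ge0,\\
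\tfrac{d}{dt}\Psi_\theta(z)&=2\beta+O(|z|+1/\theta)&&\text{if }\beta\le0.
\end{aligned}
\end{equation}
Moreover $|\dot z|\le|z|+2|\beta|+1/\theta$, and therefore
\begin{equation}
\label{eq:apriori}
|z|\le C(2^{-j}+t_j/\theta)\quad\text{on }[0,t_j].
\end{equation}
Put $\zeta_j\triangleq-2^jz(t_{j+1})$ and $r_j\triangleq\theta2^{-j}$, so that $\zeta_0=-z(T)$. For $r>0$ and $c\in\{1,2\}$, define $M_{r,c}:\R\to\R$ by
\[
\Psi_r\big(-2M_{r,c}(\zeta)\big)=\Psi_r(c-\zeta)-2c.
\]
Integrate \eqref{eq:phases} over the two halves of $[t_{j+1},t_j]$, and use $\Psi_\theta(2^{-j}\zeta)=2^{-j}\Psi_{r_j}(\zeta)$. This gives
\begin{equation}
\label{eq:rec}
|\zeta_{j-1}-M_{r_j,c_j}(\zeta_j)|\le C(t_j-t_{j+1})(1+1/r_j).
\end{equation}

\smallskip\noindent\textbf{3) Properties of $M=M_{r,c}$.}
\begin{itemize}
\item[(i)] $M$ is nonexpansive, because $M'=\Psi_r'(c-\zeta)/(2\Psi_r'(-2M))\in(0,1)$. It fixes $c/3$, because $\Psi_r(z)-\Psi_r(-z)=3z$.
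\item[(ii)] For each $D$ there is $r_0>0$ such that $M'\le3/4$ on $|\zeta-c/3|\le D$ when $r\le r_0$. Indeed, $\Psi_r'\to3/2$ uniformly on bounded sets as $r\to0$.
\item[(iii)] $|M(\zeta)-\zeta|\le1/r$ for $\zeta\in[0,1]$. Indeed, $\Psi_\infty(z)\triangleq z+(z)_+$ satisfies $0\le\Psi_r-\Psi_\infty\le1/r$ and $\Psi_\infty(c-\zeta)-2c=\Psi_\infty(-2\zeta)$ for such $\zeta$.
\end{itemize}

\smallskip\noindent\textbf{4) Two sequences of parameters.}
Fix $c\in\{1,2\}$ and a large integer $L$. Let $K\to\infty$ through integers such that $c_j=c$ for $|j-K|\le L$, and take $\theta=2^K$. Then $r_j=2^{K-j}$.

By \eqref{eq:apriori}, $|\zeta_{K+L}|\le C(1+2^L/K)$. The errors \eqref{eq:rec} with $|j-K|\le L$ sum to $o(1)$ as $K\to\infty$. By (i), for large $K$ we have $|\zeta_j-c/3|\le D$ for all these $j$, with $D$ independent of $L$. Choose an integer $L_0\ge0$ with $2^{-L_0}\le r_0$. By (ii), the cycles $K+L_0<j\le K+L$ contract toward $c/3$, and by (i) the remaining cycles of the run do not expand. Hence
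\[
|\zeta_{K-L}-c/3|\le D(3/4)^{L-L_0}+o(1).
\]
For $1\le j\le K-L$, whatever the value of $c_j$, properties (i) and (iii) give
\[
|\zeta_{j-1}-c/3|\le|\zeta_j-c/3|+2^{j-K}+C(t_j-t_{j+1}).
\]
Summing over these $j$, we obtain
\[
|z_\theta(T)+c/3|\le D(3/4)^{L-L_0}+2^{1-L}+CT+o(1).
\]
Choose $T$ with $CT\le1/12$. Since $L$ is arbitrary, $z_\theta(T)$ has a cluster point within $1/12$ of $-1/3$ and another within $1/12$ of $-2/3$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For control-affine systems with convex inputs and strictly feasible active constraints on a compact safe set, every limit of the soft-min closed loop is governed by the active-constraint filter, and the inputs converge along with the states. For unconstrained or scalar inputs and constant-rank corners, the whole family converges at the sharp rate $\log\theta/\theta$ if the limit avoids degenerate corners. At such corners convergence persists for analytic data and can fail for $C^\infty$ data.

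Two questions remain open. For several saturating inputs we have identified all limits, but we have proved neither uniqueness nor a rate. Also, the analysis is in continuous time. The weights evolve on the time scale $1/\theta$, so the joint limit of large $\theta$ and small sampling period needs a separate study.

\end{document}
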